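\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{{\boldsymbol #1}}
\newcommand{\intg}[1]{\ensuremath{[\![#1]\!]}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{d}}

\begin{document}
\title{A Proof by Symmetry of the Distance Enumerator Identity for Number-Theoretic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simultaneous congruence (SC) code consists of the words of a fixed length over a finite alphabet that satisfy finitely many congruences, linear or not.
Nozaki expressed its extended distance enumerator, for any distance, through the enumerator of the whole space.
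His proof expands the membership function of the code into exponential sums.
This paper proves the same identity, in the same generality, by one symmetry argument and without any lemma.
After division by a monomial, one side of the identity is an average over a finite group.
The average keeps the terms fixed by the group and removes the others, and the fixed terms are those of the pairs of codewords.
The Varshamov-Tenengolts (VT) codes serve as an example.
\end{abstract}

\section{Introduction}
Many codes for insertion, deletion, and asymmetric errors are solution sets of congruences.
The best known are the Varshamov-Tenengolts (VT) codes \cite{vt}.
Such codes are usually non-linear, so counting pairs of codewords by distance is a different problem from counting codewords by weight.

Bibak and Milenkovic \cite{bm} found the Hamming weight enumerator of a binary code given by one linear congruence.
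Sakurai \cite{sakurai} shortened their proof and allowed non-binary alphabets.
Nozaki introduced the larger class of simultaneous congruence (SC) codes, and proved identities for their weight enumerators \cite{nozakiW} and distance enumerators \cite{nozakiD}.
These identities are forms of series multisection, which goes back to Simpson \cite{simpson}.
The proofs in \cite{sakurai,nozakiW,nozakiD} quote the value of a sum of roots of unity and then rearrange sums and products around it.

This paper gives a shorter proof of the distance identity \cite[Thm.~1]{nozakiD}.
We read its right side as a group average and use only that an average is invariant.
Thus no formula for the membership function is needed, no product of sums is expanded, and no geometric series is summed.
The earlier proof is already elementary, and what we gain is the removal of its lemmas and its calculation.

The idea is borrowed from classical invariant theory, where the average is called the Reynolds operator; see Stanley \cite{stanley}, and Sloane \cite{sloane} for its use with self-dual codes.
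It is also well known that congruences describe the monomials fixed by a finite diagonal group (e.g., \cite{pommerening}).
Our contribution is only to notice that Nozaki's identity follows at once from this viewpoint.
The proof below assumes no result from these works.

Section \ref{sec:def} introduces the codes and enumerators.
Section \ref{sec:main} states and proves the identity.
Section \ref{sec:vt} illustrates it with the VT codes, and Section \ref{sec:conc} is a summary.

\section{Definitions and Notations \label{sec:def}}
This section fixes the notations, the codes, and the enumerators, in that order.
They agree with those of \cite{nozakiD}.

\subsection{Notations}
For a positive integer $r$, put $\intg{r}:=\{0,1,\dots,r-1\}$.
We write $e(x)$ for $\exp(2\pi\sqrt{-1}\,x)$, so that $e(x)=1$ exactly when $x\in\bbZ$.
For indeterminates $\vect{u}=(u_1,\dots,u_s)$, vectors $\vect{b},\vect{j}\in\bbZ^s$, and positive integers $\vect{m}=(m_1,\dots,m_s)$, put
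\begin{align*}
  \vect{u}^{\vect{b}} &:= u_1^{b_1}\cdots u_s^{b_s},
  \qquad
  \intg{\vect{m}} := \intg{m_1}\times\cdots\times\intg{m_s},\\
  \vect{u}e\bigl(\tfrac{\vect{j}}{\vect{m}}\bigr)
  &:= \bigl(u_1e\bigl(\tfrac{j_1}{m_1}\bigr),\dots,u_se\bigl(\tfrac{j_s}{m_s}\bigr)\bigr).
\end{align*}

\subsection{Number-Theoretic Codes}
\begin{definition}[{\cite{nozakiW}}] \label{def:SC}
Take positive integers $n,r,s$ and $m_1,\dots,m_s$, a vector $\vect{a}\in\intg{\vect{m}}$, and an arbitrary map $\vect{\rho}=(\rho_1,\dots,\rho_s):\intg{r}^n\to\bbZ^s$.
The SC code $C_{\vect{\rho},\vect{a},\vect{m}}(n,r,s)$ is the set of all $\vect{x}\in\intg{r}^n$ with
\begin{equation*}
  \rho_i(\vect{x})\equiv a_i \pmod{m_i} \qquad (i=1,\dots,s).
\end{equation*}
\end{definition}

For $\vect{h}\in\bbZ^n$, put $\ell_{\vect{h}}(\vect{x}):=\sum_{i=1}^n h_ix_i$.
The choice $r=2$, $s=1$, $\rho_1=\ell_{\vect{h}}$ gives the binary linear congruence code $\mathrm{BLC}_a(n,m,\vect{h})$ of \cite{bm}.
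If moreover $\vect{h}=(1,2,\dots,n)$ and $m=n+1$, this is the VT code $\mathrm{VT}_a(n)$.

\subsection{Distance and Distance Enumerator}
Fix any distance $\dist$ on $\intg{r}^n$, such as the Hamming, Lee, or Levenshtein distance.

\begin{definition}[{\cite{nozakiD}}]
The extended distance enumerator of $T\subseteq\intg{r}^n$ is
\begin{equation*}
  \mathcal{E}(T,\vect{\rho};z,\vect{u},\vect{v})
  :=\sum_{\vect{x},\vect{y}\in T}
  z^{\dist(\vect{x},\vect{y})}\vect{u}^{\vect{\rho}(\vect{x})}\vect{v}^{\vect{\rho}(\vect{y})}.
\end{equation*}
Setting every $u_i$ and $v_i$ to $1$ gives the distance enumerator $\mathcal{D}(T;z)$.
\end{definition}

We regard these as formal finite sums of monomials with complex coefficients.
The exponent of $z$ may be real, and those of $u_i,v_i$ may be negative.
A subscript $\mathrm{H}$ means that $\dist(\vect{x},\vect{y})$ is the Hamming distance $|\{i\mid x_i\ne y_i\}|$.

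\section{Extended Distance Enumerators for SC Codes \label{sec:main}}

\subsection{Main Result and Corollary}
We first state the identity.

\begin{theorem}[{\cite[Thm.~1]{nozakiD}}] \label{the:main}
For every SC code $C=C_{\vect{\rho},\vect{a},\vect{m}}(n,r,s)$ and every distance on $\intg{r}^n$,
\begin{align}
  &\mathcal{E}(C,\vect{\rho};z,\vect{u},\vect{v}) \notag\\
  &\quad=\sum_{\vect{j},\vect{k}\in\intg{\vect{m}}}
  \mathcal{E}\bigl(\intg{r}^n,\vect{\rho};z,
  \vect{u}e\bigl(\tfrac{\vect{j}}{\vect{m}}\bigr),
  \vect{v}e\bigl(\tfrac{\vect{k}}{\vect{m}}\bigr)\bigr) \notag\\
  &\hspace{22mm}\times\prod_{i=1}^s\frac{1}{m_i^2}
  e\biggl(-\frac{a_i(j_i+k_i)}{m_i}\biggr). \label{eq:main}
\end{align}
\end{theorem}

For BLC codes with the Hamming distance, the right side becomes explicit.

\begin{corollary}[{\cite[Cor.~1]{nozakiD}}] \label{cor:BLC}
Every BLC code satisfies
\begin{equation*}
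  \mathcal{D}_{\mathrm H}(\mathrm{BLC}_a(n,m,\vect{h});z)
  =\frac{1}{m^2}\sum_{j,k\in\intg{m}} e\bigl(-\tfrac{a(j+k)}{m}\bigr)A_{j,k},
\end{equation*}
where
\begin{equation*}
  A_{j,k}:=\prod_{i=1}^n\Bigl(1+ze\bigl(\tfrac{h_ij}{m}\bigr)
  +ze\bigl(\tfrac{h_ik}{m}\bigr)+e\bigl(\tfrac{h_i(j+k)}{m}\bigr)\Bigr).
\end{equation*}
\end{corollary}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{the:main}}
The substitutions
$(\vect{u},\vect{v})\mapsto\bigl(\vect{u}e(\frac{\vect{j}}{\vect{m}}),\vect{v}e(\frac{\vect{k}}{\vect{m}})\bigr)$
with $\vect{j},\vect{k}\in\intg{\vect{m}}$ form a group $G$ of order $\prod_i m_i^2$.
Divided by $\vect{u}^{\vect{a}}\vect{v}^{\vect{a}}$, the claim \eqref{eq:main} reads
\begin{equation*}
  \sum_{\vect{x},\vect{y}\in C} t_{\vect{x},\vect{y}}
  =\sum_{\vect{x},\vect{y}\in\intg{r}^n}\bar t_{\vect{x},\vect{y}},
\end{equation*}
where
\begin{equation*}
  t_{\vect{x},\vect{y}}:=z^{\dist(\vect{x},\vect{y})}
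  \vect{u}^{\vect{\rho}(\vect{x})-\vect{a}}\vect{v}^{\vect{\rho}(\vect{y})-\vect{a}},
  \qquad
  \bar t:=\frac{1}{|G|}\sum_{g\in G}g(t).
\end{equation*}
The group fixes $t=t_{\vect{x},\vect{y}}$ exactly when each $m_i$ divides the exponents of $u_i$ and $v_i$, that is, when $\vect{x},\vect{y}\in C$.
If $G$ fixes $t$, then $\bar t=t$.
If not, then $\bar t=0$, because $\bar t$ is a scalar multiple of $t$ (each $g$ rescales $t$) and yet is fixed by $G$ (each $g$ permutes its summands).
\hfill\IEEEQED

\subsubsection{Proof of Corollary \ref{cor:BLC}}
The Hamming distance and $\ell_{\vect{h}}$ are sums over the coordinates.
Listing the four values of $(x_i,y_i)$ for each $i$ therefore gives
\begin{equation}
  \mathcal{E}_{\mathrm H}(\intg{2}^n,\ell_{\vect{h}};z,u,v)
  =\prod_{i=1}^n\bigl(1+zu^{h_i}+zv^{h_i}+(uv)^{h_i}\bigr). \label{eq:prod}
\end{equation}
Insert this in \eqref{eq:main} and set $u=v=1$.
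\hfill\IEEEQED

\begin{remark}
The proof in \cite{nozakiD} rests on three lemmas of \cite{nozakiW}: the value of $\sum_{j\in\intg{m}}e(bj/m)$ (Lemma 2), a factorization of the membership function (Lemma 3), and its expansion into exponential sums (Lemma 4).
It inserts that expansion twice, multiplies out, and regroups.
The shortest related argument we know is Sakurai's \cite{sakurai}, for weights and one linear congruence.
Adapted to Theorem \ref{the:main}, it would factor the contribution of each pair into $2s$ sums and evaluate each by the first of those lemmas.
The proof above needs neither step, and treats all $2s$ congruences together.
\end{remark}

\begin{remark}
The value of that sum is here a consequence of the theorem.
Take $n=s=1$, $r=2$, $a=0$, $\rho(0)=0$, $\rho(1)=b\ne0$, and the Hamming distance.
The coefficient of $zu^b$ in \eqref{eq:main} shows that $m^{-1}\sum_{j\in\intg{m}}e(bj/m)$ is $1$ if $m$ divides $b$ and is $0$ otherwise.
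So every proof of Theorem \ref{the:main} must either quote this orthogonality relation or establish it.
Ours establishes it: its last sentence is the familiar translation argument for characters \cite[Ch.~VI, \S1]{serre}, applied directly to the terms of the enumerator.
\end{remark}

\section{Hamming Distance Enumerator for VT Codes \label{sec:vt}}
This section is an illustration and plays no part in the proofs above.
Throughout, $m=n+1$ and $h_i=i$.

\subsection{Algorithm}
In \cite{nozakiD}, trigonometric formulas for the $A_{j,k}$ lead to an algorithm with $\mathcal{O}(n^4)$ real operations.
Since the average only selects terms, the same bound is reached by selecting them directly, as in a syndrome trellis \cite{wolf} run on two words at once.

For residues $p,q$ modulo $m$, let $P_i(p,q)\in\bbZ[z]$ be the coefficient of $u^pv^q$ in the product of the first $i$ factors of \eqref{eq:prod}, reduced by $u^m=v^m=1$.
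Then $P_0(0,0)=1$, every other $P_0(p,q)$ is $0$, and
\begin{align*}
  P_i(p,q)&=P_{i-1}(p,q)+P_{i-1}(p-i,q-i)\\
  &\quad+zP_{i-1}(p-i,q)+zP_{i-1}(p,q-i).
\end{align*}
A pair of words contributes to $P_n(a,a)$ exactly when both lie in $\mathrm{VT}_a(n)$.
Hence $\mathcal{D}_{\mathrm H}(\mathrm{VT}_a(n);z)=P_n(a,a)$.
Each of the $n$ steps forms $m^2$ polynomials with at most $m$ coefficients, so $3n(n+1)^3$ integer additions suffice for all $a$ together.

\subsection{Numerical Example}
Take $\mathrm{VT}_0(2)=\{00,11\}$.
The product \eqref{eq:prod} is
\begin{equation*}
  (1+zu+zv+uv)(1+zu^2+zv^2+u^2v^2),
\end{equation*}
and $G$ multiplies $u$ and $v$ independently by cube roots of unity.
Of the sixteen terms, $G$ fixes $1$, $z^2u^3$, $z^2v^3$, and $u^3v^3$.
At $u=v=1$ they add up to $2+2z^2$.
In agreement with this, the average of the nine products $A_{j,k}$ in Corollary \ref{cor:BLC} is
\begin{equation*}
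  \tfrac19\bigl(8(1+z)^2+2(2z-1)^2+2(2-z)^2\bigr)=2+2z^2.
\end{equation*}

\section{Conclusion and Future Works \label{sec:conc}}
We have derived Nozaki's identity, for all SC codes and all distances, from the invariance of a group average.
To apply the identity one still needs the enumerator of the whole space.
Finding a usable form of it for the Levenshtein distance, which is not a sum over the coordinates, is a problem that this paper does not address.

\end{document}
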